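# Double spirals and non-tame stability regions for three-dimensional switched systems with eight modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bochi and Morris proved that the maximal growth rate of a three-dimensional linear switched system in continuous time is always attained by a constant or periodic switching law. We show that, for eight or more modes, this does not lead to a finite stability criterion. We construct a rational curve of 8-tuples of $3\times3$ matrices on which, at suitable parameters, every worst-case periodic trajectory is a double spiral with arbitrarily many turns. No bounded number of bang and singular arcs can describe these trajectories. Stability and instability alternate infinitely often along the curve, so the stability region is not definable in any o-minimal structure, and it defines the integers. In the other direction, when no constant law is extremal, we bound the shortest extremal period by a power of the reciprocal of the gap left by the constant laws. Finally, we answer a question of Bochi and Morris by constructing a minimal marginally stable pair of $3\times3$ matrices with no bang-bang extremal trajectory.

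**Contents**

1. Introduction and motivation
2. A double spiral theorem for linear switched systems
3. Applications and complements
4. Generalisations and directions for future work

## 1. Introduction and motivation

Let $\mathsf A=(A_1,\dots,A_N)$ be a tuple of real $d\times d$ matrices, called *modes*. A *switching law* is a measurable function $u\colon[0,\infty)\to[0,1]^N$ with $\sum_i u_i=1$. Its *trajectories* are the solutions of
$$\dot x(t)=\sum_{i=1}^N u_i(t)A_ix(t).\tag{1}$$
Write $X_u(t)$ for the transition matrix of (1), and put
$$\Lambda(\mathsf A):=\lim_{t\to\infty}\frac1t\log\sup_u\|X_u(t)\|.$$
The system is globally uniformly exponentially stable precisely when $\Lambda(\mathsf A)<0$, and we call the set of such tuples the *stability region*. It is *Lyapunov stable* if the matrices $X_u(t)$ are uniformly bounded.

The *exponent* of a $T$-periodic law is $T^{-1}\log\lambda$, where $\lambda$ is the spectral radius of $X_u(T)$. The law is *extremal* if its exponent is $\Lambda(\mathsf A)$. A nonzero trajectory with $x(T)=\lambda x(0)$ is a *dominant Floquet solution*.

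A practical reason to ask whether extremal periodic laws exist, as in [13, §4.10], is the hope of reducing stability to a finite computation. That hope can be made precise in two ways.

**Question 1.1.** *Fix $d$ and $N$.*

*(a) Can a worst-case trajectory always be assembled from boundedly many arcs, each of which is either generated by a constant matrix or runs along an algebraic cone of bounded degree?*

*(b) Is the stability region definable in an o-minimal expansion of the real field?*

The algebraic arcs in (a) are there to accommodate the singular arcs of optimal control theory. A positive answer to (b) would follow from any criterion built from finitely many algebraic operations, exponentials, logarithms, arctangents and quantifiers over real variables (see [6] for background).

In discrete time there is no such criterion even for pairs of $2\times2$ matrices. Kozyakin [9] combined a rotation with an oblique projection to produce an algebraic curve of pairs along which stability and instability alternate infinitely often. Bousch and Mairesse [4] later showed that extremal periodic laws need not exist at all.

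In continuous time the situation depends on the dimension. For $d=2$ the worst-case trajectory is generated by a constant law or makes a single circuit of the origin, and explicit finite criteria are classical [3, 7, 11]. For $d\ge4$, Morris [10] showed that extremal periodic laws need not exist. Moreover, Shevchenko, Liu and Liu [12] have embedded discrete-time systems of dimension $n$ in continuous-time systems of dimension $2n$, which carries examples like Kozyakin's into dimension four.

The evidence in dimension three has pointed towards finiteness. For two Hurwitz modes with rank-one difference, under a controllability hypothesis, the periodic trajectories at the boundary of stability have at most four arcs [5]. Sussmann [14] proved local finiteness results for time-optimal control of analytic single-input systems in the plane. Most significantly, Bochi and Morris [2] proved by a Poincaré–Bendixson argument that every tuple of $3\times3$ matrices has an extremal constant or periodic law. They leave the structure of this law open. The extremal trajectory can be taken to project to a Jordan curve on the sphere, which appears to leave little room for complexity.

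In this work we answer both parts of Question 1.1 negatively for $d=3$ and every $N\ge8$. A Jordan curve can spiral outwards for a long time and then return between its own coils. We show that a fixed number of linear vector fields can force it to do so. Whether the two ends of the spiral close up with a gain is then an arithmetic condition on the parameters.

The interplay of a rotation with oblique projections is taken from Kozyakin [9]. The use of long flows as projections, with an auxiliary coordinate as storage, also appears in [12]. The difficulty here is to realise the rotation and its inverse on disjoint paths in the sphere, while making every shortcut between those paths too costly.

The construction occupies §2. In §3 we draw the consequences for Question 1.1. There we also prove an effective form of the theorem of Bochi and Morris, and answer their question [2, Question 4.1] on bang-bang extremal trajectories.

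## 2. A double spiral theorem for linear switched systems

### 2.1. Principal definitions and results

We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write $x=(w,z)$. The *axis* is the line $w=\operatorname{Im}z=0$. Turns about it are counted using the polar angle of $(w,\operatorname{Im}z)$. A piecewise constant law may take its values anywhere in the simplex, and its discontinuities are called *switchings*. The fractional part of $s$ is denoted by $\{s\}$.

**Theorem 2.1.** *There exist a constant $K$ and an 8-tuple $\mathsf A(s)$ of real $3\times3$ matrices, whose entries belong to $\mathbb Q(s)$ and are bounded as $s\to\infty$, such that the following hold for all sufficiently large $s$.*

*(i) If $\frac18\le\{s\}\le\frac38$, then $\mathsf A(s)$ is Lyapunov stable and $\Lambda(\mathsf A(s))=0$.*

*(ii) If $\{s\}=\frac34$, then $s^{-15}<\Lambda(\mathsf A(s))\le Ks^{-14}$. Some periodic law with $8s+4$ switchings per period has exponent greater than $s^{-15}$.*

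*(iii) Every periodic law with positive exponent has a dominant Floquet solution, unique up to scalar multiples. Modulo the period, there are two non-overlapping time intervals on which this solution avoids the axis and makes at least $s-K$ turns about it, in opposite directions. Within these intervals the law is not a.e. constant during any full turn. If the law is piecewise constant, it has at least $8s-K$ switchings per period.*

Thus when $\{s\}=\frac34$, the least number of switchings which produces exponential growth is $8s+O(1)$.

The idea is as follows. The four differential equations
$$\dot w=\pm\operatorname{Im}z-w,\qquad \tfrac{d}{dt}\operatorname{Im}z=\pm w-\operatorname{Im}z,$$
each leaving the other coordinates fixed, carry a point around a square in either direction. We use separate modes on opposite sides of the square, which makes eight, and tilt them by a small angle $\theta$. The squares then open up into spirals.

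A damping term of size $\delta\gg\theta$ makes each mode costly except near its own side. The damping terms also provide a small gain at two places, separated by $s$ coils of the spiral. Either gain alone can be absorbed into a Lyapunov function, so growth requires a journey from one place to the other and back.

Throughout §2, asymptotic notation refers to $s\to\infty$. Implied constants, and constants denoted by $c>0$, are absolute.

### 2.2. The eight matrices

Define
$$\delta:=s^{-4},\qquad \omega:=2\arctan(s^{-5}),\qquad\theta:=4\omega,\qquad\rho:=e^{i\theta/2},$$
$$\beta:=\arctan\tfrac12,\qquad\psi_-:=\beta,\qquad\psi_+:=\beta+2\arctan(4s^{-4}).$$
Then
$$\theta\sim8s^{-5}=o(\delta),\qquad(\psi_+-\psi_-)/\theta=s+o(1).\tag{2}$$

Define real-linear maps $T_j\colon\mathbb R^3\to\mathbb C$ and $S_j\colon\mathbb C\to\mathbb R^3$ by
$$\begin{aligned}
T_0x&=z,& S_0\zeta&=(\operatorname{Im}\zeta,\ \zeta),\\
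T_1x&=\operatorname{Re}z+iw,& S_1\zeta&=(\operatorname{Im}\zeta,\ \bar\zeta),\\
T_2x&=\bar z,& S_2\zeta&=(-\operatorname{Im}(\rho\zeta),\ \bar\zeta),\\
T_3x&=\bar\rho\,(\operatorname{Re}(\bar\rho z)-iw),\qquad& S_3\zeta&=(-\operatorname{Im}(\rho\zeta),\ \rho^2\zeta).
\end{aligned}$$
Extend them to all $j\in\mathbb Z$ by $T_{j+4}=e^{-i\theta}T_j$ and $S_{j+4}\zeta=S_j(e^{i\theta}\zeta)$. Substitution gives
$$T_jS_j=T_{j+1}S_j=\mathrm{id}\qquad(j\in\mathbb Z).\tag{3}$$

Put $a_\pm:=e^{i(\psi_\pm\pm\omega)}$, and define two oblique rank-one projections of $\mathbb C$ by
$$Q^\pm\zeta:=\frac{\operatorname{Re}(e^{-i\psi_\pm}\zeta)}{\cos\omega}\,a_\pm=\frac{e^{\pm i\omega}(\zeta+e^{2i\psi_\pm}\bar\zeta)}{2\cos\omega}.$$
For $j=0,1,2,3$ let
$$P_j^+:=S_jT_j,\qquad R_j^+:=S_jQ^+T_j,\qquad P_j^-:=S_{j-1}T_j,\qquad R_j^-:=S_{j-1}Q^-T_j.$$
The eight modes of $\mathsf A(s)$ are
$$A_j^\pm:=(P_j^\pm-I)+\delta(R_j^\pm-I).$$
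Since $e^{i\omega}$ and $e^{2i\psi_\pm}$ belong to $\mathbb Q(i)(s)$, their entries belong to $\mathbb Q(s)$. They are clearly bounded.

We omit the indices when discussing a single mode. By (3), $P$ and $R$ are projections with $PR=RP=R$. Therefore
$$e^{tA}=R+e^{-\delta t}(P-R)+e^{-(1+\delta)t}(I-P).\tag{4}$$
In particular every mode has the eigenvalue $0$.

A superscript $\circ$ will indicate that $\theta$ has been replaced by $0$. For bounded $j$, the maps $T_j,S_j,P$ differ from $T_j^\circ,S_j^\circ,P^\circ$ by $O(\theta)$. The composition $T_l^\circ S_j^\circ$ is the identity if $l\equiv j$ or $j+1\pmod 4$, and is complex conjugation otherwise.

**Lemma 2.2.** *Let $\mathcal C:=\{(w,z):\max(|w|,|\operatorname{Im}z|)\le\operatorname{Re}z\}$. For large $s$, every transition matrix $X_u(t)$ with $t>0$ maps $\mathcal C\smallsetminus\{0\}$ into the interior of $\mathcal C$.*

*Proof.* Let $x\in\mathcal C$ be a unit vector. Clearly $P^\circ x\in\mathcal C$. We have $|\arg T_jx|\le\frac\pi4+O(\theta)$ and $\beta<\frac\pi4$, so $Q^\pm T_jx=\lambda a_\pm$ with $\lambda\ge c$. Thus $Rx/\lambda$ is within $o(1)$ of one of the interior points $S_l^\circ e^{i\beta}$ of $\mathcal C$.

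Since $\|P-P^\circ\|=o(\delta)$, it follows that $(P+\delta R)x$ is interior to $\mathcal C$. The function $e^{(1+\delta)t}x(t)$ solves a linear equation whose matrix is a convex combination of the matrices $P+\delta R$. Its Peano–Baker series gives the result. ∎

A matrix with this property has its spectral radius as a simple eigenvalue, with an eigenvector in $\mathcal C$ [15]. So every periodic law has a dominant Floquet solution in $\mathcal C$, unique up to scalars. Since $\mathcal C$ spans $\mathbb R^3$, growth estimates need only be proved on $\mathcal C$.

### 2.3. A family of Lyapunov functions

Let $\Gamma\subseteq\mathbb R$ be any nonempty closed $\theta$-periodic set. Define sublinear functions
$$g_\Gamma(\zeta):=\max\left\{\operatorname{Re}(e^{-i\varphi}\zeta):\varphi\in(\Gamma\cap[0,\tfrac\pi2])\cup\{0,\tfrac\pi2\}\right\},\qquad V_\Gamma(x):=\max_{0\le j\le3}g_\Gamma(T_jx).$$
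We write $V:=V_{\mathbb R}$. For $x\in\mathcal C\smallsetminus\{0\}$ define the *latitude*
$$h(x):=\arctan\frac{\max(|w|,|\operatorname{Im}z|)}{\operatorname{Re}z},$$
so that $V^\circ(x)=\operatorname{Re}z/\cos h(x)$.

Consecutive angles in the definition of $g_\Gamma$ are at most $\theta$ apart. Hence, on $\mathcal C$,
$$\cos(\theta/2)\,V\le V_\Gamma\le V=(1+O(\theta))V^\circ.\tag{5}$$
We also have
$$V^\circ(P^\circ x)=|T_j^\circ x|\le V^\circ(x)\qquad(P=P_j^\pm,\ x\in\mathcal C).\tag{6}$$

Let $\Sigma:=\{\zeta\ne0:|\arg\zeta-\beta|\le\frac1{10}\}$. For $\zeta\in\Sigma$ we have $g_\Gamma(e^{\pm i\theta}\zeta)=g_\Gamma(\zeta)\ge\cos(\theta/2)|\zeta|$. Moreover
$$V_\Gamma(S_j\zeta)=g_\Gamma(\zeta)\qquad(\zeta\in\Sigma,\ -1\le j\le3).\tag{7}$$
Indeed, two of the four numbers $T_lS_j\zeta$, $0\le l\le3$, equal $\zeta$ or $e^{\pm i\theta}\zeta$. The other two equal $\bar\zeta+O(\theta|\zeta|)$, where $g_\Gamma$ is at most $\operatorname{Re}\zeta+O(\theta|\zeta|)<g_\Gamma(\zeta)$.

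Write $DV_\Gamma(x;y)$ for the one-sided derivative of $V_\Gamma$ at $x$ in the direction $y$. It is sublinear in $y$. To estimate $V_\Gamma$ along trajectories it therefore suffices to consider one mode at a time.

**Lemma 2.3.** *There is a constant $K_0$ such that the following hold for all large $s$, all $\Gamma$, all $x\in\mathcal C\smallsetminus\{0\}$ and each mode $A=A_j^\pm$.*

*(a) $DV_\Gamma(x;Ax)\le K_0\delta\theta^2V_\Gamma(x)$.*

*(b) $DV_\Gamma(x;Ax)\le0$ if $|h(x)-\psi_\pm|\ge K_0\theta$.*

*(c) $DV_\Gamma(x;Ax)\le0$ if $\psi_\pm\in\Gamma$ and no point of $\Gamma$ lies strictly between $\psi_\pm$ and $\psi_\pm\pm2\omega$.*

*Proof.* Sublinearity gives
$$DV_\Gamma(x;Ax)\le\big(V_\Gamma(Px)-V_\Gamma(x)\big)+\delta\big(V_\Gamma(Rx)-V_\Gamma(x)\big).\tag{8}$$
Put $\zeta:=T_jx$. By (7),
$$V_\Gamma(Rx)=|\zeta|\cos(\arg\zeta-\psi_\pm)\,\frac{g_\Gamma(a_\pm)}{\cos\omega}.\tag{9}$$

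Suppose first that $\zeta\notin\Sigma$. By (5) and (6), both $|\zeta|$ and $V_\Gamma(Px)$ are at most $(1+O(\theta))V_\Gamma(x)$. Then (9) gives $V_\Gamma(Rx)\le(1-c)V_\Gamma(x)$. The right side of (8) is at most $(O(\theta)-c\delta)V_\Gamma(x)$, which is negative by (2). All three assertions hold in this case.

Now suppose that $\zeta\in\Sigma$. By (7) we have $V_\Gamma(Px)=g_\Gamma(\zeta)\le V_\Gamma(x)$, so only the second term of (8) can be positive. Since $V_\Gamma(x)\ge\cos(\theta/2)|\zeta|$, formula (9) gives (a).

If the second term is positive, then (9) forces $\arg\zeta=\psi_\pm+O(\theta)$ and $V_\Gamma(x)=(1+O(\theta^2))|\zeta|$. By (5) we then have $\cos h(x)=\cos\arg\zeta+O(\theta)$, and hence $h(x)=\psi_\pm+O(\theta)$. This proves (b).

Under the hypothesis of (c) we have $g_\Gamma(a_\pm)=\cos\omega$. Therefore
$$V_\Gamma(Rx)=\operatorname{Re}(e^{-i\psi_\pm}\zeta)\le g_\Gamma(\zeta)\le V_\Gamma(x),$$
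which proves (c). ∎

### 2.4. Proof of Theorem 2.1(i) and (ii)

Suppose that $\frac18\le\{s\}\le\frac38$, and let $\Gamma:=\{\psi_-,\psi_+\}+\theta\mathbb Z$. By (2), the residue of $\psi_+-\psi_-$ modulo $\theta$ lies in $(0,\theta/2)$. Since $2\omega=\theta/2$, the set $\Gamma$ avoids both $(\psi_+,\psi_++2\omega)$ and $(\psi_--2\omega,\psi_-)$.

By Lemma 2.3(c), $V_\Gamma$ is non-increasing along all trajectories in $\mathcal C$, so the system is Lyapunov stable. The modes have the eigenvalue $0$, so $\Lambda=0$. This proves (i).

The upper bound in (ii) follows from Lemma 2.3(a). For the lower bound let $m:=s+\frac14\in\mathbb N$. By (2),
$$\psi_+-\psi_-=m\theta-\omega+o(\theta).\tag{10}$$
Put $t_1:=20\log s$, $t_2:=t_1/\delta$ and $\delta':=1-e^{-\delta t_1}=O(s^{-4}\log s)$. By (4),
$$e^{t_1A}=(1-\delta')P+\delta'R+O(s^{-20}),\qquad e^{t_2A}=R+O(s^{-20}).\tag{11}$$

Consider the periodic law which performs the following four stages in order.

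1. Run $A_0^+,A_1^+,A_2^+,A_3^+$, each for time $t_1$, and do this $m$ times.
2. Run $A_0^+$ for time $t_2$.
3. Run $A_0^-,A_3^-,A_2^-,A_1^-$, each for time $t_1$, and do this $m$ times.
4. Run $A_0^-$ for time $t_2$.

This law has $8m+2=8s+4$ switchings per period, and its period is $T=O(s^4\log s)$. We follow the vector $x_0:=S_{-1}a_-$, ignoring for the moment the error terms in (11).

If $\delta'$ were zero, then by (3) a forward round would act as
$$S_{-1}\zeta\mapsto S_0\zeta\mapsto S_1\zeta\mapsto S_2\zeta\mapsto S_3\zeta=S_{-1}(e^{i\theta}\zeta).$$
Similarly a backward round would send $S_0\zeta$ to $S_0(e^{-i\theta}\zeta)$.

The effect of $\delta'$ is to replace $\zeta$ by $\zeta+\delta'(Q^\pm\zeta-\zeta)$ at each step. When $\arg\zeta=\beta+O(s\theta)$, the number $Q^\pm\zeta/\zeta-1$ has imaginary part $O(s\theta)$ and real part $O(s^2\theta^2)$. Over $O(s)$ steps these corrections therefore change $\arg\zeta$ by $O(\delta's^2\theta)=o(\theta)$. They change $\log|\zeta|$ by $O(\delta's^3\theta^2)=o(\theta^2)$. In particular, by induction, $\arg\zeta$ does remain in the stated range.

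By (10), stage 1 takes $\arg\zeta$ from $\psi_--\omega$ to $\psi_++o(\theta)$. Stage 2 then multiplies $|\zeta|$ by $1/\cos\omega+o(\theta^2)$ and sets $\arg\zeta=\psi_++\omega$. Stage 3 takes the argument to $\psi_-+o(\theta)$, and stage 4 supplies the same factor again. We return to $\lambda x_0$, where $\lambda=1+\omega^2+o(\theta^2)$.

By Lemma 2.3(a), the transition matrices over subintervals of one period are uniformly bounded. The $O(s)$ neglected errors in (11) thus total $O(s^{-19})=o(\theta^2)$. The vector $x_0$ stays a fixed distance inside $\mathcal C$, so
$$X_u(T)x_0-(1+\omega^2/2)x_0\in\mathcal C.$$
Iterating, the spectral radius of $X_u(T)$ is at least $1+\omega^2/2$. The exponent is at least $cs^{-14}/\log s>s^{-15}$, and (ii) follows. ∎

### 2.5. Proof of Theorem 2.1(iii)

Let $x(t)\in\mathcal C$ be the dominant Floquet solution of a periodic law with positive exponent. The function $h(x(t))$ is periodic. Define
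$$L_-:=\psi_-+K_0\theta,\qquad L_+:=\psi_+-K_0\theta.$$
An *ascent* is a time interval on which $h(x(t))$ goes from $L_-$ to $L_+$, lying strictly between these values in the interior. A *descent* is defined symmetrically. By Lemma 2.3(b), $V(x(t))$ is non-increasing on ascents and descents. We call the decrease in $\log V$ the *loss*.

**Step 1: some ascent and some descent have loss at most $2\theta^2$.**

Let $V_\pm:=V_{\psi_\pm+\theta\mathbb Z}$. By parts (b) and (c) of Lemma 2.3, $V_+$ is non-increasing while $h\ge L_-$, and $V_-$ is non-increasing while $h\le L_+$. Since $x$ grows, $h$ must pass below $L_-$ and above $L_+$. Hence each period contains $k$ ascents and $k$ descents, in alternation, for some $k\ge1$.

Between an ascent and the next descent $V_+$ is non-increasing. Between a descent and the next ascent $V_-$ is non-increasing. By (5), $\log V$ increases by at most $-\log\cos(\theta/2)\le\theta^2$ over each of these $2k$ intervals.

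The total change of $\log V$ over a period is positive. So the losses sum to less than $2k\theta^2$, which proves the claim. Fix an ascent and a descent as in the claim.

**Step 2: these intervals contain $s+O(1)$ turns.**

On both intervals $x$ lies in the region $\mathcal N:=\{x\in\mathcal C\smallsetminus\{0\}:|h(x)-\beta|\le\frac1{20}\}$. Its section by $\operatorname{Re}z=1$ is a square annulus. Divide $\mathcal N$ into four *faces*:
$$\begin{aligned}
F_0&:\ -\operatorname{Im}(\bar\rho z)\le w\le\operatorname{Im}z,\qquad& F_1&:\ |\operatorname{Im}z|\le w,\\
F_2&:\ \operatorname{Im}(\bar\rho z)\le w\le-\operatorname{Im}z,& F_3&:\ |\operatorname{Im}(\bar\rho z)|\le-w.
\end{aligned}$$
These cover $\mathcal N$. Opposite faces are disjoint, and $F_j$ meets the next face only in the image of $S_j$.

If $x\in F_j$ and $\zeta:=T_jx$, then $\zeta\in\Sigma$ and $\arg\zeta=h(x)+O(\theta)$. Moreover $x$ lies on the segment from $S_{j-1}\zeta$ to $S_j\zeta$. By (7) and convexity,
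$$V_\Gamma(x)=g_\Gamma(\zeta)\quad\text{for every }\Gamma,\qquad\text{and in particular}\quad V(x)=|\zeta|.\tag{12}$$

Suppose in addition that $L_-\le h(x)\le L_+$, and choose $\Gamma:=\arg\zeta+\frac\theta2+\theta\mathbb Z$. By (12), both of the linear functionals
$$y\mapsto\operatorname{Re}\big(e^{-i(\arg\zeta\pm\theta/2)}T_jy\big)$$
support $V_\Gamma$ at $x$. By Lemma 2.3(b) both are non-positive at $Ax$, for every mode $A$. Equivalently,
$$\tan(\theta/2)\left|\operatorname{Im}\frac{T_jAx}{\zeta}\right|\le-\operatorname{Re}\frac{T_jAx}{\zeta}.\tag{13}$$

Now lift the trajectory to the universal cover of $\mathcal N$, whose faces are indexed by $j\in\mathbb Z$. By (3), the formula $\zeta=T_jx$ on the $j$th face defines a locally Lipschitz function on the cover. For almost every $t$ we have $\dot\zeta=T_j\dot x$, where $j$ indexes a face containing the lifted point. Inequality (13) is unchanged when $T_j$ is multiplied by a power of $e^{i\theta}$, so
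$$\tan(\theta/2)\left|\frac{d}{dt}\arg\zeta\right|\le-\frac d{dt}\log V(x)\qquad\text{a.e.}$$
By Step 1, a continuous choice of $\arg\zeta$ varies by at most $2\theta^2\cot(\theta/2)\le4\theta$ on each of our two intervals.

On the other hand, on the $j$th face,
$$\arg\zeta=h(x)-\theta\lfloor j/4\rfloor+O(\theta).$$
The latitude changes by $\pm(L_+-L_-)=\pm s\theta+O(\theta)$. Consequently $j$ increases by $4s+O(1)$ during the ascent and decreases by $4s+O(1)$ during the descent. This gives the required turns.

**Step 3: the law changes from each face to the next.**

Define the *middle* of a face by $|w|\le\frac12|\operatorname{Im}z|$ if its index is even, and by $|\operatorname{Im}z|\le\frac12|w|$ if its index is odd. Suppose that $x$ lies in the middle of $F_j$ and that $l-j$ is odd. By (5) and (6) we have $V(P_l^\pm x)\le(1-c)V(x)$. By (8) and (9), after reducing $c$, this gives
$$DV(x;A_l^\pm x)\le-cV(x).$$

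The modes are bounded, so crossing the middle of a face takes time at least $c$. The loss is at most $2\theta^2$. During such a crossing, the modes whose index has the opposite parity to $j$ therefore have mean total weight $O(\theta^2)$.

Thus the mean total weight of the even-indexed modes is alternately near $1$ and near $0$ on the crossings of successive faces. The law cannot be constant during a full turn. If it is piecewise constant, it has at least $4s-O(1)$ switchings in each of the two intervals. The proof of Theorem 2.1 is complete. ∎

## 3. Applications and complements

The first two results below extend to all $d\ge3$ and $N\ge8$: repeat a mode, and adjoin a diagonal block $-I$ to every mode.

### 3.1. Worst-case trajectories of unbounded complexity

Call an arc of a trajectory *elementary of degree $k$* if one of the following holds:

- the law is constant on it;
- $x/\|x\|$ is injective on it, and $x$ lies in the zero set of a nonzero homogeneous polynomial of degree at most $k$.

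The second alternative models singular arcs. If $\Lambda=0$ and an extremal trajectory mixes two modes, the maximum principle confines it to the cubic cone $\det(A_ix,A_jx,[A_i,A_j]x)=0$.

**Corollary 3.1.** *For all $n,k\ge1$ there is an 8-tuple of integer $3\times3$ matrices with $\Lambda>0$ and with the following property. For every periodic law with non-negative exponent, and in particular for every extremal periodic law, a period of the dominant Floquet solution cannot be divided into $n$ elementary arcs of degree $k$.*

*Proof.* Take $s$ large with $\{s\}=\frac34$. Subtract $s^{-15}I$ from each mode of $\mathsf A(s)$, and clear denominators by rescaling time. By Theorem 2.1(ii), the resulting tuple has $\Lambda>0$. A law with non-negative exponent for this tuple has positive exponent for $\mathsf A(s)$, so Theorem 2.1(iii) applies.

In the intervals provided there, an arc with constant law makes less than one turn. An algebraic elementary arc meets a generic plane through the axis at most $2k$ times, so it makes at most $k+1$ turns. The number of arcs is therefore at least a constant multiple of $s/(k+1)$. ∎

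These matrices have entries with $O(\log s)$ digits. For fixed $k$, the number of arcs required is thus exponential in the size of the input.

### 3.2. The stability region defines the integers

**Corollary 3.2.** *Let $\mathcal S\subset M_3(\mathbb R)^8$ be the stability region. There is a rational curve whose parameters in $\mathcal S$ form a set with infinitely many connected components. Hence neither $\mathcal S$ nor $\Lambda$ is definable in any o-minimal expansion of the real field. Moreover, the structure $(\mathbb R,+,\cdot,\mathcal S)$ defines $\mathbb Z$.*

*Proof.* Let $E$ be the set of $s\ge s_0$ for which $\Lambda(\mathsf A(s))\ge s^{-15}$, where $s_0$ is large. These are the parameters at which the curve $\mathsf A(s)-s^{-15}I$ lies outside $\mathcal S$. The set $E$ is closed, since $\mathcal S$ is open. By Theorem 2.1, for every large integer $n$ it contains $n+\frac34$ and avoids $[n+\frac18,n+\frac38]$. This proves the first two assertions.

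The definable set
$$D:=\{s\in E:E\cap[s-\tfrac14,s)=\varnothing\}$$
is closed and discrete. It meets $(n+\frac38,n+\frac34]$ for every large $n$, so quotients of elements of $D$ are dense in $(0,\infty)$.

Hieronymi [8, Theorem 1.1] proved that if $D\subset\mathbb R$ is closed and discrete, and $f\colon D^m\to\mathbb R$ has somewhere dense image, then $(\mathbb R,+,\cdot,f)$ defines $\mathbb Z$. We apply this with $f(s,s')=s/s'$. ∎

### 3.3. A polynomial bound for the extremal period

In our examples, constant laws are very nearly extremal. We now show that long spirals can occur only in this situation.

For a tuple $\mathsf A$, let $\eta$ be $\Lambda(\mathsf A)$ minus the largest real part of an eigenvalue of a convex combination of the modes. Let $r$ be the largest spectral radius of the matrices $A_i-\Lambda(\mathsf A)I$. If $\eta=0$ then a constant law is extremal.

**Theorem 3.3.** *There is an absolute constant $K$ such that every finite tuple of real $3\times3$ matrices with $\eta>0$ has an extremal periodic law of period at most $Kr^4\eta^{-5}$.*

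Some power of $1/\eta$ is necessary. For $\mathsf A(s)$ with $\{s\}=\frac34$, Theorem 2.1 gives $r\to1$ and $s^{-15}<\eta\le Ks^{-14}$. Every extremal period is then at least $cs\ge c\eta^{-1/15}$.

We use two results of Bochi and Morris.

- If $d=3$, $\Lambda=0$ and $\eta>0$, then the system is Lyapunov stable and has a nonzero periodic trajectory [2, proofs of Theorems 3.6 and 3.9].
- Let $D_1,D_2,D_3\subset S^2$ be disjoint closed topological discs. Suppose that an oriented Jordan curve has two disjoint subarcs which run from $\operatorname{int}D_1$ to $\operatorname{int}D_2$ and avoid $D_3$. Then it has a subarc which runs from $\operatorname{int}D_2$ to $\operatorname{int}D_1$ and avoids $D_3$ [2, Proposition 2.10].

*Proof of Theorem 3.3.* Normalise so that $\Lambda=0$ and $r=1$; then $\eta\le1$. By Lyapunov stability there is a norm $W$ which is non-increasing along trajectories. By John's theorem we may choose coordinates in which $\|x\|\le W(x)\le\sqrt3\|x\|$.

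We first bound the modes in these coordinates. A $3\times3$ matrix $B$ with $\sup_{t>0}\|(I-tB)^{-1}\|\le3$ has norm at most an absolute constant times its spectral radius. Otherwise rescaling and compactness would give a nonzero nilpotent matrix with the same property, which is impossible.

Every convex combination $B$ of the modes satisfies $\|(I-tB)^{-1}\|\le\sqrt3$ for $t>0$. Also
$$(I-tB^{-1})^{-1}=I-(I-t^{-1}B)^{-1}.$$
Applying the observation to the modes and to $B^{-1}$, we obtain
$$\|B\|=O(1),\qquad\|Bx\|\ge c\eta\|x\|.\tag{14}$$

Let $\tau:=\varepsilon\eta$, with $\varepsilon$ a small absolute constant. By (14), a trajectory on $\{W=1\}$ moves a distance at least $c\eta t/2$ in any time $t\le\tau$. So every period of a nonzero periodic trajectory exceeds $\tau$.

Choose a periodic trajectory $x$ on $\{W=1\}$ whose period $T$ is within $\tau$ of the infimum of all such periods. It is injective on $[0,T)$, since otherwise it would split into two periodic trajectories, each of period greater than $\tau$. Radial projection from $\{W=1\}$ to $S^2$ is bi-Lipschitz with absolute constants, and it takes $x$ to a Jordan curve.

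Cover $S^2$ by the interiors of discs of radius $\sigma:=\varepsilon'\eta\tau$, centred on a $\sigma/2$-net, where $\varepsilon'$ is another small absolute constant. A period contains $\lfloor T/2\tau\rfloor$ disjoint closed intervals of length $\tau$. Assign to each a disc containing its initial point and a disc containing its final point. These discs are disjoint and lie at distance $O(\tau)$ from each other. The number of possible pairs is
$$O\big(\sigma^{-2}(\tau/\sigma)^2\big)=O(\eta^{-6}).$$

Suppose that two intervals receive the same pair $(D_1,D_2)$. Let $D_3$ be the complement of an open disc of radius $O(\tau)$ containing $D_1$, $D_2$ and both arcs. We obtain an arc from $D_2$ back to $D_1$ which avoids $D_3$.

Integrate (1) over this arc and over one of the two original arcs. Their total duration is some $t\ge\tau$, and their total displacement is $O(\sigma)$. Both remain within $O(\tau)$ of a single point $x_0\in\{W=1\}$. Hence
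$$t\,Bx_0=O(\sigma+\tau t)$$
for some convex combination $B$ of the modes. By (14) this gives $\eta=O((\varepsilon'+\varepsilon)\eta)$, which is false when $\varepsilon$ and $\varepsilon'$ are small.

The pairs are therefore distinct, and $T=O(\tau\eta^{-6})=O(\eta^{-5})$. Repeating periodically the law which generates $x$ on $[0,T]$ proves the theorem. ∎

### 3.4. Extremal trajectories need not be bang-bang

A norm $W$ is *extremal* if $e^{-\Lambda t}W(x(t))$ is non-increasing along every trajectory. A nonzero trajectory on $[0,\infty)$ is *extremal* for $W$ if this quantity is constant. Every irreducible tuple has a Barabanov norm, which is an extremal norm admitting an extremal trajectory from every nonzero point [1]. A tuple is *marginally stable* if it is Lyapunov stable and has $\Lambda=0$.

Bochi and Morris [2, Question 4.1] ask the following. Suppose that a marginally stable tuple has a Barabanov norm, and that no tuple with strictly smaller convex hull is marginally stable. Must it have an extremal trajectory whose law is *bang-bang*, meaning that it takes values in $\{0,1\}^N$ almost everywhere? The answer is negative.

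**Theorem 3.4.** *There is an irreducible, marginally stable pair of real $3\times3$ matrices with the following properties.*

*(i) Every tuple with strictly smaller convex hull has $\Lambda<0$.*

*(ii) No extremal trajectory, for any extremal norm, has a bang-bang or piecewise constant law.*

*In particular, every periodic law which is bang-bang or piecewise constant has negative exponent.*

Write $v=(x,y,z)\in\mathbb R^3$, put $b:=\frac14$, and let $\dot v=(F+uJ)v$ be the system
$$\dot x=-z-uy,\qquad\dot y=-y+bz+ux,\qquad\dot z=x-by,\tag{15}$$
with scalar control $u$. Here $J$ generates the rotations about the $z$-axis, and
$$\tfrac{d}{dt}\log\|v\|=-y^2/\|v\|^2.\tag{16}$$
For an interval $\mathcal I=[u_-,u_+]$, let $\Lambda_{\mathcal I}$ be the growth rate of the pair $F+u_\pm J$. Write $\Lambda_U$ when $\mathcal I=[-U,U]$. The pair is irreducible if $u_-<u_+$, because $F$ preserves neither the $z$-axis nor the $xy$-plane.

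**Proposition 3.5.** *Let $U$ be sufficiently large, and let $\mathcal I\subseteq[-U,U]$ be a non-degenerate interval with $\Lambda_{\mathcal I}=\Lambda_U$. Along every extremal trajectory of the corresponding pair, for any extremal norm, $u$ agrees a.e. on some interval with a continuous non-constant function.*

*Proof.* We first show that $\Lambda_U=O(U^{-3})$. By (16), $\Lambda_U\le0$. In the coordinates $\xi=x/z$, $\chi=y/z$, the system reads
$$\dot\xi=-1-u\chi-\xi(\xi-b\chi),\qquad\dot\chi=b+u\xi-\chi-\chi(\xi-b\chi).$$
Start from $(1/U,0)$ and use $u=0$ until $\xi=-1/U$. Then use $u=-2b/\xi$ until $\chi$ returns to $0$. Both phases take time $O(1/U)$, and $\xi,\chi=O(1/U)$ throughout.

Next use $u=-bz/x$, which keeps $y=0$ while $(x,z)$ rotates at unit speed, until $x/z=1/U$ again. This projective circuit uses $|u|\le U$ and takes time $\pi+o(1)$. By (16) it reduces $\log\|v\|$ by $O(U^{-3})$, which proves the estimate.

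Suppose that the proposition fails along a sequence $U\to\infty$, with extremal norms $W$ and extremal trajectories $v$. By (16), the mean of $y^2/\|v\|^2$ is $-\Lambda_U$. After translating time and rescaling, we may therefore assume that
$$\|v(0)\|=1,\qquad\int_0^{10}y^2\,dt=O(U^{-3}).$$
Since $\dot y=O(U)$, it follows that $y\to0$ uniformly on $[0,10]$. The Cauchy–Schwarz inequality gives $\int_0^{10}|uy|\,dt\to0$.

Passing to a subsequence, $(x,z)$ converges uniformly to a unit-speed motion around the unit circle. The equation for $\dot y$ gives
$$\int_{t}^{t'}(ux+bz)\to0\qquad\text{uniformly for }0\le t\le t'\le10.\tag{17}$$
The ratio $-bz/x$ takes all real values on the half-circle $x>0$. So (17) forces $u_+\to\infty$ and $u_-\to-\infty$.

Normalise $W$ to have maximum $1$ on the Euclidean unit sphere, and pass to a limiting seminorm. Running $F+u_+J$ for times of order $1/u_+$ shows that the limit is invariant under rotations about the $z$-axis. By extremality it is constant on the unit circle in the plane $y=0$. It is therefore the Euclidean norm.

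Transport a subgradient of $W$ at $v(10)$ backwards by the adjoint equation. This gives a covector $p(t)$ such that $e^{-\Lambda_U(10-t)}p(t)$ is a subgradient of $W$ at $v(t)$. Hence $p-v\to0$ uniformly.

Extremality of $W$ and $v$ also implies that $u(t)$ maximises $p\cdot(F+uJ)v$ over $\mathcal I$, for almost every $t$. With $\phi:=p\cdot Jv$, we thus have $u=u_+$ where $\phi>0$ and $u=u_-$ where $\phi<0$.

The function $\phi$ has Lipschitz derivative $p\cdot[J,F]v$, and $\ddot\phi=f_0+uf_1$, where
$$f_0=p\cdot[[J,F],F]v=2bxz+o(1),\qquad f_1=p\cdot[[J,F],J]v=2x^2+o(1).$$
The limits here are computed by putting $p=v=(x,0,z)$.

Restrict to an interval of length $\pi/2$ on which the limiting motion satisfies $x\ge|z|$. For large $U$, the function $\ddot\phi$ has the sign of $\phi$ wherever $\phi\ne0$. So the zero set of $\phi$ is an interval, possibly empty. On each of the at most two complementary intervals we have $|ux+bz|\ge1$, with constant sign. By (17) their lengths tend to zero.

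On the remaining interval $\ddot\phi=0$, so $u=-f_0/f_1$ almost everywhere. This function is continuous and uniformly close to $-bz/x$, so it is non-constant. This is a contradiction. ∎

*Proof of Theorem 3.4.* Fix a large $U$. Since $\Lambda$ is upper semicontinuous, there is a shortest interval $\mathcal I\subseteq[-U,U]$ with $\Lambda_{\mathcal I}=\Lambda_U$.

Any extremal periodic law generates an extremal trajectory. Indeed, the normalised monodromy matrix has an eigenvalue of modulus one, and hence a nonzero recurrent vector. Along the trajectory of that vector the non-increasing function $e^{-\Lambda t}W$ must be constant.

Proposition 3.5, applied to $[-U,U]$, therefore shows that no constant law is extremal. Thus $\mathcal I$ is non-degenerate. The pair $F+u_\pm J-\Lambda_UI$ is irreducible and marginally stable, and it satisfies (i) by the choice of $\mathcal I$. Proposition 3.5 gives (ii), and the last assertion follows from the preceding paragraph. ∎

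So although periodic stability implies exponential stability in dimension three [2], the implication fails if only piecewise constant periodic laws are tested. This is so even when they may take values anywhere in the convex hull of the modes.

## 4. Generalisations and directions for future work

Our construction uses one mode for each of the two directions on each of the four sides of a square. It gives no information about Question 1.1 for fewer than eight modes.

**Question 4.1.** *What is the least $N$ for which the stability region of $N$-tuples of $3\times3$ matrices is not definable in an o-minimal structure?*

Theorems 2.1 and 3.3 show that, for $r$ of order one, the worst case of the shortest extremal period lies between constant multiples of $\eta^{-1/15}$ and $\eta^{-5}$. We have not attempted to optimise either exponent.

Corollary 3.2 implies that the first-order theory of the real field with the stability region is undecidable. It does not settle whether the stability of an individual rational tuple of $3\times3$ matrices is decidable.

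Finally, the long extremal curves found here accumulate on a single closed curve, traversed in both directions. Bochi and Morris [2, Remark 2.7] draw attention to the Plykin attractor, a much more intricate lamination of the sphere whose leaves are also traversed in both directions. This suggests the following.

**Question 4.2.** *Which laminations of the sphere arise as limits of extremal periodic trajectories of three-dimensional linear switched systems with a fixed number of modes?*
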